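# The exact cost of locality in random budget-constrained auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Altarelli, Braunstein, Realpe-Gomez and Zecchina introduced a random ensemble of budget-constrained auctions and found numerically that message passing solves it almost optimally. We study this ensemble when the mean number $c$ of bids per advertiser is large, the mean number of bids per keyword is fixed, and the limiting linear relaxation leaves a positive fraction of the budgets unspent. We determine, with exact constants, how far the optimum and the best local algorithm fall short of the linear programming bound. Both losses are of order $\log^2c/c$ per advertiser. The first constant is a minimum over all orientations of a limiting graph of ties. The second is the same minimum over acyclic orientations.

We characterize when the two constants differ. They do, for example, when keywords have at least three bids on average and the mean reduced budget is at least $1/2$. There, for large $c$, no algorithm of radius $o(\log n)$ is asymptotically optimal on $n$ advertisers. This covers $o(\log n)$ iterations of Belief Propagation, with or without reinforcement. For fixed large $c$, local algorithms are asymptotically optimal at sufficiently small and sufficiently large budgets, so the algorithmic phase diagram is re-entrant.

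## I. Introduction

### A. Problem definition

Advertiser $a\in\{1,\dots,n\}$ has a budget $B_a$ and places bids $w_{ka}$ on some keywords $k$. An assignment $x$ gives each keyword to at most one of its bidders. The *load* $L_a(x)$ is the sum of the bids of $a$ on the keywords it receives. Maximizing the revenue $\sum_a\min(B_a,L_a)$ is the same as minimizing the energy
$$E(x)=\sum_a\big(B_a-L_a(x)\big)_+ .$$
Let $E_{\rm opt}$ and $E_{\rm LP}$ be its minima over integral and fractional assignments.

We use the ensemble of [1], in Poisson form. The number of keywords is Poisson with mean $nc/\kappa$. Each advertiser bids on each keyword independently with probability $\kappa/n$, and bids are uniform on $(0,1]$. Let $B_a^{\min}$ be the smallest bid of $a$, let $B_a^{\max}$ be the sum of its bids, and put $\Delta_a=B_a^{\max}-B_a^{\min}$. Then
$$B_a=B_a^{\min}+b_a\Delta_a .$$
The reduced budgets $b_a$ are independent. Their law $\mu$ has density $\rho(b)\propto e^{\gamma b}$ on $[0,1]$ and mean $\bar b$. For convenience $c$ is an integer.

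An algorithm has *radius* $R$ if the recipient of each keyword is determined by the bids, budgets and independent random labels within distance $R$ of it in the graph of bids. Running Belief Propagation for $t$ iterations has radius $O(t)$, also with the reinforcement and pinning fields of [1].

### B. Summary of known results

In the worst case, the revenue can be approximated within a factor $3/4$, and beating $15/16$ is NP-hard [2]. The authors of [1] asked what can be achieved on average. For $c=10$ and $\kappa=10/3$, their cavity analysis gives two replica symmetric phases separated by an unstable one. Their experiments suggest that message passing stays very close to the optimum in all three. I know of no rigorous determination of its optimality in this ensemble.

Integrality gaps of order $\log^2N/N$ are known for random programs with $N$ variables and a fixed number of knapsack constraints [3, 4, 5]. Here the number of constraints grows with the system, and they compete for the same variables.

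Local algorithms are known to be suboptimal for independent sets [6], with a sharp constant at large degree [7], and for some hypergraph cuts [8]. Stable algorithms fail for number partitioning [9]. These proofs exhibit forbidden overlap patterns. Our lower bound instead extracts from any local algorithm an order in which the advertisers effectively make their decisions. It uses a variant of an entropy inequality of [10], proved by the method of [11].

### C. Results

Fix $\kappa>0$. For measurable $\alpha:[0,1]\to[0,1]$ define
$$\Psi(\alpha)=\frac12\int b\,\alpha(b)\,d\mu-\frac1\kappa\,\mathbb E\max_{i\le N}\alpha(b_i)w_i .$$
Here $N$ is Poisson$(\kappa)$, the $b_i$ have law $\mu$, the $w_i$ are uniform, and an empty maximum is zero. We shall see that $\max\Psi$ is the limit of $E_{\rm LP}/nc$.

Coupling the budgets by quantiles shows that $\max\Psi$ is nondecreasing in $\bar b$. Also
$$\Psi(1)=\tfrac12(\bar b-q),\qquad q=q(\kappa)=2(\kappa-1+e^{-\kappa})/\kappa^2<1 .$$
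So $\max\Psi>0$ for $\bar b$ above a threshold $\bar b_0(\kappa)\le q$.

In that range the maximizer is unique (Lemma 1). Let $\nu$ be the law of $\alpha(b)$, and let $s=\nu(\{1\})$, which is positive. Put
$$F(p)=\exp\Big(-\kappa\int_{(0,1]}(1-p/\alpha)_+\,d\nu\Big),\qquad \bar F(x)=\frac1x\int_0^xF,\qquad K(\alpha,\alpha')=\frac{2\kappa\,\bar F(\alpha\wedge\alpha')}{\alpha\vee\alpha'}$$
for $\alpha,\alpha'>0$, and set $K(\alpha,0)=0$.

An *orientation* is a measurable $\varphi:(0,1)\times(0,1]\to[0,1]$ with $\varphi(\alpha,1)=1$ and $\varphi(\alpha,\alpha')+\varphi(\alpha',\alpha)=1$ almost everywhere on $(0,1)^2$. It is *acyclic* if on $(0,1)^2$ it equals $\mathbf 1[t(\alpha)<t(\alpha')]$, for some function $t$ whose level sets are $\nu$-null. Define
$$D_\varphi(\alpha)=\int_{(0,1]}K(\alpha,\alpha')\varphi(\alpha,\alpha')\,d\nu(\alpha'),\qquad J(\varphi)=\int_{(0,1)}\frac{d\nu}{D_\varphi}.$$
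Always $D_\varphi\ge D_0:=2\kappa e^{-\kappa}s$. Let $J_{\rm opt}$ be the infimum of $J$ over all orientations, and $J_{\rm loc}$ its infimum over acyclic ones. Finally, put
$$\Lambda=\log c,\qquad u=\frac{3\Lambda^2}{\pi^2c}.$$

**Theorem 1.** Fix $\kappa>0$ and $\bar b\in(\bar b_0(\kappa),1)$. Let first $n\to\infty$ and then $c\to\infty$.

1. $\mathbb E[E_{\rm opt}-E_{\rm LP}]=(J_{\rm opt}+o(1))\,nu$.
2. The output $X$ of any algorithm of radius $o(\log n)$ satisfies $\mathbb E[E(X)-E_{\rm LP}]\ge(J_{\rm loc}-o(1))\,nu$, with $o(1)$ independent of the algorithm. This holds even if the algorithm sees all bids and labels, so that only its access to budgets is local.
3. Some algorithm of radius independent of $n$ has $\mathbb E[E(X)-E_{\rm LP}]\le(J_{\rm loc}+o(1))\,nu$.

**Theorem 2.**

1. For $\bar b>\bar b_0(\kappa)$, we have $J_{\rm loc}=J_{\rm opt}$ if and only if the function
$$\Theta(\alpha)=s\bar F(\alpha)+\frac1\alpha\int_{(0,\alpha)}\bar F\,d\nu$$
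is nonincreasing on $(0,1)$.
2. We have $J_{\rm loc}>J_{\rm opt}$ whenever $\kappa\ge3$ and $\bar b\ge1/2$. The same holds for any $\kappa$ if $\bar b$ is close enough to $1$. For each such fixed pair $(\kappa,\bar b)$ and all large $c$, every algorithm of radius $o(\log n)$ misses the optimum by $\Omega(n)$ in expectation.
3. Fix $\kappa$ and a large $c$. If $\bar b$ is close enough to $0$ or to $1$, depending on $\kappa$ and $c$, then for every $\varepsilon>0$ some algorithm of bounded radius has $\mathbb E[E(X)-E_{\rm opt}]\le\varepsilon n$ for large $n$.

The formulas have a simple interpretation. An advertiser whose dual multiplier lies in $(0,1)$ must match its budget to a precision of about $1/c$. It therefore needs about $c$ subsets of nearly tied keywords to choose from. If the ties it controls have costs spaced $1/(cD)$ apart, the $c$-th cheapest subset costs about $u/D$. The optimum can divide the ties among advertisers in any way. A local algorithm can do no better than let the advertisers choose one after another.

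*Conventions.* "Whp" refers to $n\to\infty$ at fixed large $c$, and $o(1)$ refers to the double limit of Theorem 1. Constants $C$ do not depend on $n$ or $c$. Since $0\le E(x)-E_{\rm LP}\le\sum w_{ka}$, events of vanishing probability do not affect Theorem 1. In Sections II–IV we assume $\bar b>\bar b_0$.

## II. The relaxation and the graph of ties

### A. The limit of large connectivity

Put $\hat b(x)=2\int_0^1wF(xw)\,dw$, $b_-=\hat b(0)$, $b_+=\hat b(1)<1$, and
$$\chi(b)=-\log b-\kappa\mu((b,1]).$$

**Lemma 1.** The maximizer of $\Psi$ is unique, even among joint laws of $(b,\alpha)$ with first marginal $\mu$. It equals $0$ below $b_-$, equals $1$ above $b_+$, and equals $\hat b^{-1}$ in between. On $(0,1)$, the law $\nu$ has a continuous density that is bounded below. Moreover $\max\Psi=\frac12\mathbb E(b-b_+)_+$, $\chi(b_-)=0$, and $\chi>0$ on $(0,b_-)$.

*Proof.* A maximizing joint law exists by compactness. Let $P=\max_i\alpha_iw_i$, which has distribution function $F$. Changing $\alpha$ on a small set shows that, almost surely, $\alpha$ maximizes $x\mapsto bx/2-\mathbb E(xw-P)_+$. The derivative of this function is $(b-\hat b(x))/2$, and $\hat b$ is strictly increasing. This gives the stated form and $\chi(b_-)=0$.

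The density of $\nu$ is $\rho(\hat b)\hat b'$. Here $\hat b'(x)=2(F(x)-\hat b(x))/x$ is continuous, and it is bounded below because $F'\ge\kappa e^{-\kappa}s$. The formula for $\max\Psi$ follows from $\mathbb EP/\kappa=\frac12\int\alpha\hat b(\alpha)\,d\nu$.

If two functions maximize $\Psi$, concavity forces them to have a common winner on almost every keyword with two bidders. They are therefore proportional. By homogeneity and $\max\Psi>0$, they are equal.

Suppose that $\chi\ge0$ on $(b_-,1)$. Giving each keyword to the bidder with the largest $b$ would show
$$\mathbb EP/\kappa\ge\tfrac12\int\alpha(b)e^{-\kappa\mu((b,1])}d\mu\ge\tfrac12\int\alpha b\,d\mu,$$
contradicting $\max\Psi>0$. So $\chi$ is negative somewhere to the right of $b_-$.

Now $b\chi'(b)=\kappa b\rho(b)-1$, and $b\rho(b)$ is strictly log-concave. Thus $\chi$ decreases, then increases, then decreases to $\chi(1)=0$, where the last two pieces may be empty. A zero that is followed by a negative value must lie on the first piece. ∎

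### B. A local starting point

Given multipliers $\alpha\in[0,1]^n$, call $\alpha_aw_{ka}$ the *score* of $a$ on $k$, and let $p_k$ be the highest score. Set
$$\mathcal D(\alpha)=\sum_a\alpha_aB_a-\sum_kp_k,\qquad \operatorname{pen}_a(L)=\alpha_a(L-B_a)_++(1-\alpha_a)(B_a-L)_+ .$$
Linear programming duality gives $\max\mathcal D=E_{\rm LP}$. Direct expansion gives
$$E(x)-\mathcal D(\alpha)=\sum_k\big(p_k-\text{score of the recipient of }k\big)+\sum_a\operatorname{pen}_a(L_a(x)).\tag{1}$$
An unassigned keyword has a recipient of score zero, and the identity extends to fractional $x$.

Write $b_a=b_a'+U_a/c$, with $b'_a$ a multiple of $1/c$ and $U_a\in[0,1)$. Primes will refer to the *coarse budgets* obtained from $b'$. Given the bids and $b'$, the $U_a$ are independent with bounded densities.

**Lemma 2.** From the bids, coarse budgets and labels, an algorithm of bounded radius computes multipliers $\alpha^\circ$, numbers $\ell'_a$ and an assignment $x^\circ$ with the following properties. Every keyword that has a bidder goes to one whose $\alpha^\circ$-score is within $c^{-5}$ of the highest. Whp, all but $c^{-5}n$ advertisers have at most $2c$ bids and satisfy
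$$c/4\le\Delta_a\le c,\qquad|L_a(x^\circ)-\ell'_a|\le1,\qquad\operatorname{pen}'_a(\ell_a')\le c^{-5}.$$

*Proof.* Run $j$ steps of projected gradient descent–ascent on the bilinear function $\sum_a\alpha_a(B_a'-L_a(x))$, and average the iterates. Each step is local. The standard regret bound gives a fractional $x^*$ and multipliers $\alpha^\circ$ with $E'(x^*)-\mathcal D'(\alpha^\circ)=O_c(n/\sqrt j)$ whp.

Move to the top scorer all mass held by bidders whose score is more than $c^{-5}$ below the top. By (1), for large $j$ the sum of the penalties remains an arbitrarily small multiple of $n$. Put $\ell_a'=L_a(x^*)$.

We round as in [12]. Sort the keywords of $a$ by decreasing bid, and cut its fractional mass into slots of size one. Suppose each full slot receives one of its keywords, and the last incomplete slot receives at most one. Then the load changes by at most $1$, because the ranges of bids in successive slots telescope.

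Take two copies of the keyword–slot graph and join the two copies of each incomplete slot. This bipartite graph has a fractional perfect matching, hence an integral one. In graphs of bounded degree, a bounded-radius algorithm finds a matching within any fixed multiple of $n$ of the maximum [13]. Apply it after deleting the nodes of very large degree, and give unmatched keywords to their top scorers. This affects an arbitrarily small fraction of the advertisers. The conditions on the degree and on $\Delta_a$ fail with probability $e^{-\Omega(c)}$. ∎

Call the remaining advertisers *exceptional*. By Cauchy–Schwarz they have $O(n/c)$ bids in total. For all the others,
$$\alpha_a^\circ\ge c^{-4}\Rightarrow L_a(x^\circ)\le B'_a+2,\qquad\alpha_a^\circ\le1-c^{-4}\Rightarrow L_a(x^\circ)\ge B'_a-2.\tag{2}$$

From now on penalties refer to $\alpha^\circ$. The *target* $\ell_a=\ell'_a+B_a-B'_a$ of a non-exceptional advertiser has penalty at most $c^{-5}$ and is within $2$ of $L_a(x^\circ)$.

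Let $\alpha_a$ be $\alpha_a^\circ$ rounded to the nearest multiple of $1/c$. This rounding changes differences of scores by at most $1/c$.

**Lemma 3.** Whp the empirical law of the $\alpha_a$ is within $o(1)$ of $\nu$ in the weak topology. Its atoms at $0$ and $1$ are within $o(1)$ of those of $\nu$.

*Proof.* Fix a colouring of the advertisers with boundedly many colours. Consider a sum over keywords of a function of bids and colours, bounded by the number of bidders. It deviates from its mean by $\varepsilon nc$ with probability $e^{-\Omega(nc)}$. The law of large numbers therefore holds uniformly over colourings and, by discretization, over multipliers.

So, uniformly in $\alpha$, the quantity $\mathcal D'(\alpha)/nc$ is within $o(1)$ of $\Psi$ evaluated at the empirical law of $(b_a,\alpha_a)$. By (1) and Lemma 2, $\alpha^\circ$ maximizes $\mathcal D'$ up to $O(n)$. Lemma 1 gives weak convergence, and with it the upper bounds on the atoms.

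An advertiser receives only keywords on which its bid is at least the best other $\alpha^\circ$-score minus $c^{-5}$. Hence all but $o(n)$ loads are at most $(b_+/2+o(1))c$. By (2), all but $o(n)$ advertisers with $b_a>b_+$ have $\alpha_a=1$.

For the atom at zero, the pigeonhole principle gives $t\in[c^{-2},1/(4c)]$ such that only $o(n)$ advertisers have $\alpha_a^\circ\in(t/\Lambda,t]$. Let $A=\{a:\alpha_a^\circ>t\}$ and $\beta=e^{-\kappa|A|/n}$. A member of $A$ receives each keyword on which it bids at least $2/\Lambda$ and all other bidders have $\alpha^\circ\le t/\Lambda$.

So all but $o(n)$ members of $A$ have load at least $(\beta-o(1))c/2$. By (2) they have $b_a\ge\beta-o(1)$. Thus $|A|/n\le\mu((\beta,1])+o(1)$, which means $\chi(\beta)\le o(1)$. Lemma 1 gives $\beta\ge b_--o(1)$, that is, $|A|/n\le\nu((0,1])+o(1)$. ∎

### C. Decoupling the multipliers from the bids

Consider an event that depends on the bids, on auxiliary independent randomness, and on two deterministic parameters: a grid vector $\alpha$ as in Lemma 3, and a set $S$ of advertisers. Call the event *overwhelming* if it fails with probability at most $\exp(-n\Lambda^{1/5})$, uniformly over the parameters under consideration.

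**Lemma 4.** An overwhelming event holds whp for the computed vector $\alpha$, simultaneously for all $S$ under consideration.

*Proof.* Fix $\alpha$. Let $L_a^\alpha$ be the load of $a$ when every keyword goes to its top scorer. Let $N_a$ count the keywords on which the score of $a$ is within $2/c$ of the best other score, taken to be zero if there is none.

Suppose that $\alpha$ is the computed vector. By (2), each non-exceptional $a$ with $0<\alpha_a<1$ has $|B_a-L_a^\alpha|\le N_a+3$. Given the bids, these conditions are independent. When $\Delta_a\ge c/4$, each has probability at most
$$C(N_a+3)/c\le Ce^{\alpha_aN_a}/(c\alpha_a).$$

Write $\sum_a\alpha_aN_a=\sum_kf_k$, where $f_k$ is at most the number $d_k$ of bidders on $k$. Given the other bids, a bidder $a$ is counted with probability at most $4/(c\alpha_a)$. Hence
$$\mathbb E(e^{2f_k}-1)\le2\,\mathbb Ef_ke^{2d_k}\le C/c .$$
The Poisson exponential formula now gives $\mathbb E\exp(2\sum_a\alpha_aN_a)\le C^n$.

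Apply Cauchy–Schwarz, and sum over $S$, the exceptional set and $\alpha$. A non-exceptional coordinate contributes $2+\sum_{j<c}C/j\le C\Lambda$, and an exceptional one contributes $c+1$. The total failure probability is at most $(C\Lambda)^n\exp(-n\Lambda^{1/5}/2)+o_{n\to\infty}(1)$. ∎

### D. Ties

Fix a small $\eta>0$. The *core* consists of the advertisers with $\alpha_a\in[\eta,1-\eta]$. Put $\nu_\eta=\nu((0,1)\setminus[\eta,1-\eta])$, which tends to zero with $\eta$.

From now on scores refer to the grid vector $\alpha$, and the top scorer of a keyword is its *winner*. An *option* takes a keyword from its winner and gives it to another bidder or to nobody. Its *cost* $r$ is the loss in score. We consider only options whose winner or recipient is in the core, and divide them into three kinds:

- an option is *null* if the recipient has score zero;
- it is a *tie* if the recipient is the runner-up, has score at least $1/\Lambda$, and $r\le\Lambda^{1.1}/c$;
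- otherwise it is *stray*.

A tie is an edge between two advertisers. Using it changes their loads by amounts that we call its *shifts*.

**Lemma 5.** Fix $\theta>0$. Let $f$ be the indicator of a bounded interval, or $f(y)=\log(1+e^{-\theta y})$. The following statements are overwhelming.

(a) For every subset $A$ of the core and every set $A'$,
$$\sum_{a\in A,\,a'\in A'}\ \sum_{\text{ties }aa'}f(cr/\Lambda)=\frac\Lambda n\sum_{a\in A,\,a'\in A'}K(\alpha_a,\alpha_{a'})\int_0^\infty f+o(n\Lambda).$$
The corresponding statement also holds after independent thinning.

(b) $\sum_{\text{stray}}e^{-\theta cr/\Lambda}=o(n\Lambda)$.

(c) At most $n\Lambda^{1.2}$ keywords carry a tie or a null option of cost at most $2/c$.

*Proof.* The ties with winner $a$, runner-up $a'$, second score $p$ and cost $r$ form a Poisson process of intensity
$$\frac{c\kappa}{n}\,\frac{F_{aa'}(p)}{\alpha_a\alpha_{a'}}\,dp\,dr,\qquad1/\Lambda\le p\le\min(\alpha_a-r,\alpha_{a'}).\tag{3}$$
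Here $F_{aa'}(p)=F(p)+o(1)$ is the probability that no other score exceeds $p$.

Integrating over $p$ and over the two choices of winner gives $(c/n)(K+o(1))\,dr$. The exceptions are the $o(n)$ partners with multiplier in $(0,\Lambda^{-1/2})$, for which the intensity is still $O(c/n)\,dr$. Chernoff's bound $e^{-\Omega(n\Lambda)}$ beats the $4^n$ choices of sets, which proves (a). Part (c) is a Poisson tail bound.

For (b), a core score has density at most $1/\eta$. So non-null options of cost in $dr$ have intensity $O(nc)\,dr$, and costs above $\Lambda^{1.1}/c$ contribute $o(n\Lambda)$ in expectation.

Consider a cheaper stray option and a core member of its pair. Either the other member has score in $(0,2/\Lambda)$, or a third score lies in an interval of length $2r$ above $1/\Lambda$. The first has probability $o(1)$ by Lemma 3. The second has probability at most $2\kappa\Lambda r$. The expectation of the sum in (b) is therefore $o(n\Lambda)$. This remains true with the extra weight $e^{d_k}$, so the exponential formula finishes the proof as in Lemma 4. ∎

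Applied to the set of violators, (a) shows that the corresponding sum at a single advertiser is within $o(\Lambda)$ of its prediction, for all but $o(n)$ advertisers. It also shows that any set of $o(n)$ advertisers meets only $o(n\Lambda)$ ties of cost $O(\Lambda/c)$.

## III. An algorithm for random instances

### A. Repairing a single advertiser

The first lemma follows an argument of Lueker [14].

**Lemma 6.** Let $\Pi$ be a Poisson process of intensity at least $\lambda$ on $[-\frac12,\frac12]$. Let $G\subset[-H,H]$, with $H\ge1$, have measure at least $g\in(0,1]$. The probability that no set of at most $\lambda$ points of $\Pi$ has its sum in $G$ is at most $(C/g)e^{CH-\lambda/C}$.

*Proof.* Except with probability $Ce^{-\lambda/C}$, we can draw three batches of $m=\lfloor\lambda/6\rfloor$ independent uniform points.

Some interval of length $1/4$ contains a part of $G$ of measure at least $g/9H$. Use points of the first batch with the appropriate sign and modulus in $[\frac18,\frac14]$ to come within $1/8$ of its midpoint. This fails with probability at most $e^{CH-m/C}$. What remains is to hit a set $G_0\subset I=[-\frac14,\frac14]$ of measure at least $g/9H$.

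For each point $z$ of the second batch, put $G_{i+1}=G_i\cup((G_i-z)\cap I)$ and $h_i=2|G_i|$. Then $h_i\le h_{i+1}\le2h_i$, and the conditional mean of $h_{i+1}-h_i$ is $h_i(1-h_i)/2$. Since
$$\frac1{h_i}-\frac1{h_{i+1}}\ge\frac{h_{i+1}-h_i}{2h_i^2},$$
the mean of $1/h_i-1$ shrinks by a factor $3/4$ at each step. Thus $\mathbb E(1-h_m)\le(3/4)^m/h_0$.

The first point of the third batch that falls in $I$ is uniform there. It exists and belongs to $G_m$ except with probability $2^{-m}+\mathbb E(1-h_m)$. ∎

**Lemma 7.** There is $\delta>0$ such that, whp, all but $O(n/c^2)$ advertisers with $b'_a\ge1-\delta$ have $\alpha_a=1$ and $L_a(x^\circ)\le B'_a-\delta c$.

*Proof.* Draw an arc $a\to a'$ for each keyword whose only bidders are $a$ and $a'$, with $w_{ka}\in[\frac18,\frac14]$ and $w_{ka'}\ge\frac12$. The multiplicities are independent Poisson variables with mean of order $c/n$.

Suppose a non-exceptional $a$ with $b'_a\ge1-\delta$ has $16\delta c$ arcs to advertisers of multiplier $1$. It loses all these keywords, so $L_a(x^\circ)\le B_a^{\max}-2\delta c\le B'_a-\delta c$. Then $\alpha_a=1$ by (2).

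By Chernoff's bound and a union bound over pairs of sets, every set of at least $sn/2$ advertisers receives $\Omega(c)$ arcs from each advertiser, apart from $O(n/c)$ of them. So the conclusion holds for some $\delta_1$, outside a set $Z$ of at most $Cn/c$ advertisers.

The set $W=\{a:b'_a\ge1-\delta_1\}$ is independent of the bids. Hence all but $e^{-\Omega(c)}n$ advertisers send at least $2\theta c$ arcs into $W$, for some $\theta>0$. The probability that some $C'n/c^2$ advertisers each send $\theta c$ arcs into some set of size $Cn/c$ is at most
$$e^{2Cn\Lambda/c}\,(C''/c)^{\theta C'n/c}.$$
This tends to zero if $C'$ is large. So all but $O(n/c^2)$ advertisers send $\theta c$ arcs into $W\setminus Z$. Take $\delta=\theta/16$. ∎

Call $S=\{a:b'_a\ge1-\delta\}$ the set of *sinks*. Independently, give each keyword mark 1 with probability $\delta_0$, mark 2 with probability $\delta_0$, and otherwise no mark. Here $\delta_0<\delta/10$ is a small constant.

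A sink is *good* if it is non-exceptional, satisfies Lemma 7, and has at most $\delta c/2$ marked keywords. Whp only $O(n/c^2)$ sinks are bad.

A non-sink $a$ has two kinds of *moves* on marked keywords:

- it can discard a keyword on which it alone bids, at cost $\alpha_aw_{ka}$;
- it can reverse the allocation of a keyword whose only other bidder is a sink $a'$, provided the cost $|\alpha_aw_{ka}-w_{ka'}|$ exceeds $2/c$.

The shift of a move is the resulting change $\pm w_{ka}$ in the load of $a$.

Fix $\alpha_a\in[0,1]$, a set $S$ of linear size, and $r\in[4/c,1/2]$. For either mark, the shifts of the moves of cost at most $r$ form a Poisson process of intensity at least $cr/C$ on $[-\frac12,\frac12]$. For a negative shift $-w$ this intensity comes from discards if $\alpha_aw<r$, and from sinks otherwise. These processes are independent for different $a$, and independent of the unmarked keywords.

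**Lemma 8.** For each $H\ge1$ there is $C_H$ such that whp all but $n/c^2$ non-sinks have the following properties, for all $|y|\le H\Lambda$. Only moves of mark 2 and cost at most $C_H\Lambda/c$ are used.

(a) Some set of at most $C_H\Lambda$ moves has total shift within $1/c$ of $y$.

(b) Some set of at most $4|y|+1$ moves has total shift with the sign of $y$ and modulus in $[|y|,|y|+\frac12]$.

*Proof.* Take a union bound over the $c+1$ values of $\alpha_a$ and over $O(c\Lambda)$ target intervals. Part (a) follows from Lemma 6. Part (b) follows by counting the moves with shift of modulus at least $1/4$. For large $C_H$, each advertiser fails with probability at most $c^{-3}$, independently of the others. ∎

### B. Fitting many advertisers at once

Fix an orientation $\varphi$ and $\varepsilon>0$. Choose $\delta_0$, then $\eta$, then a step-function approximation of $\varphi$.

For general $\varphi$, the whole core forms one *block*. For acyclic $\varphi$, divide the core according to $\alpha_a$ into finitely many blocks of small mass, which approximately follow the order $t$. In this case ties inside a block are not used, and ties between blocks belong to the earlier block.

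A tie is *usable* if it is unmarked, has cost in $(2/c,M\Lambda/c]$, and has both multipliers in $[\eta,1-\eta]\cup\{1\}$. Here $M$ is a large constant. Give each usable tie an *owner* in the core, drawn according to the step function.

Let $\tilde D$ be the degree $D_\varphi$ after these approximations and omissions. By dominated convergence we can arrange that
$$\int_{[\eta,1-\eta]}d\nu/\tilde D\le J(\varphi)+\varepsilon,\qquad C_1^2\nu_\eta\le\varepsilon .$$
Delete the usable ties of every advertiser that has more than $C_0\Lambda$ of them, where $C_0=4\kappa M/\eta$. By Lemma 5(a), this removes only $o(n\Lambda)$ ties.

Let $\mathcal X_a$ be the $c$ cheapest subsets of the ties owned by $a$. Call a core non-sink *active* if these exist and all cost at most $(1+\varepsilon)u/\tilde D(\alpha_a)$.

All but $o(n)$ core advertisers are active if $M$ is large. To see this, split the costs into short bins, and take from the bin at $r$ a fraction $1/(1+e^{r/\tau})$ of its ties. By Lemma 5(a) and Stirling's formula, the logarithm of the number of such subsets approaches $\pi^2c\tilde D\tau/6$. Their cost approaches $\pi^2c\tilde D\tau^2/12$. Take $\tau$ slightly above $6\Lambda/(\pi^2c\tilde D)$.

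The *skeleton* records the endpoints, costs and owners of the usable ties. Given the skeleton, (3) shows that winners and second scores are independent across ties. The second scores have bounded densities, and each shift has mean $O(\Lambda/c)$.

Fix a choice $x\in\prod_a\mathcal X_a$. For each $a$, let $z_a$ be the sum of its shifts over some set of chosen ties prescribed by the skeleton. Hoeffding's inequality, with a union bound over the signs of the $z_a$, gives for $h\ge1$
$$\mathbb P\Big(\sum_a|z_a|>hn\Big)\le2^n\exp\big(-h^2n/(C\Lambda)\big).\tag{4}$$

The *reserve* of a core advertiser consists of its moves of mark 1 and cost at most $\Lambda^{0.95}/c$. Overwhelmingly, the reserves contain $O(n\Lambda^{0.95})$ moves in total.

The bid graph has few short cycles. So whp the usable ties contain at most $n/\Lambda$ vertex-disjoint cycles, and we work on this event.

The next lemma uses the reserve to amplify a crude second moment bound, in the spirit of the spread lemma [15].

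**Lemma 9.** Let $A$ be the active part of a block. The following is overwhelming. For all $y\in[-5,5]^A$ outside a set of volume $\exp(-n\Lambda^{1/5})$, there are choices $x_a\in\mathcal X_a$ and subsets of the reserves, for $a\in A$, whose combined shift at $a$ is within $2/c$ of $y_a$ for all but $o(n)$ members of $A$.

*Proof.* By Fubini's theorem and Markov's inequality, it suffices to show that each fixed $y$ fails with probability at most $\exp(-n\Lambda^{1/4})$. Condition on the skeleton. Let $\mathbf z(x)$ be the vector of total shifts on $A$, rounded to multiples of $1/c$.

*There are many shift vectors.* Let $x,x'$ differ exactly at the owners in a set $T$. For each $a\in T$, select a tie in $x_a\triangle x'_a$ and direct it away from $a$. Delete one vertex from each directed cycle. Order the remaining vertices so that every selected tie between them points forwards.

Condition on the winners and on all other second scores, and expose the second scores of the selected ties in this order. The equations $\mathbf z(x)_a=\mathbf z(x')_a$ then form a triangular system. They hold with probability at most $(C/c)^{|T|-n/\Lambda}$.

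Two uniform choices differ exactly on $T$ with probability at most $c^{-|A\setminus T|}$. Summing over $T$, the mean collision probability of $\mathbf z$ is at most $C^nc^{-|A|}$.

Now use Markov's inequality, and (4) with $h=\Lambda^{2/3}$. Except with probability $\exp(-n\Lambda^{1/3}/C)$, two things hold. The collision probability is at most $e^{n\Lambda^{1/3}}c^{-|A|}$, and at least half of the choices have $\|\mathbf z(x)\|_1\le2n\Lambda^{2/3}$. By Cauchy–Schwarz, these choices give at least $c^{|A|}e^{-n\Lambda^{1/3}}/4$ distinct vectors.

Each such vector has at most $2n\Lambda^{-1/6}$ coordinates of modulus above $\Lambda^{5/6}$, and each coordinate takes at most $c^2$ values. Keep the vectors with the most common set of large coordinates, and delete those coordinates. We obtain a subset of $\Omega^{A'}$ of density at least $\exp(-Cn\Lambda^{5/6})$, where
$$\Omega=c^{-1}\mathbb Z\cap[-\Lambda^{5/6},\Lambda^{5/6}],\qquad|A\setminus A'|=o(n).$$

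*The reserves reach one of them.* Fix the coordinates in $A'$ one at a time. At coordinate $a$, let $G\subset\Omega$ be the set of values whose section has at least half of the current density.

If $|G|\ge e^{-\Lambda^{0.9}}|\Omega|$, expose the reserve of $a$. By Lemma 6, some subset of it has sum within $1/c$ of $y_a-G$, except with probability $\exp(-\Lambda^{0.95}/C)$. Choose the corresponding value of $G$, or any value of $G$ in case of failure.

Otherwise, note that the values in $G$ carry at least half of the set. One of them therefore multiplies the density by at least $e^{\Lambda^{0.9}}/2$. Choose it, and give up on $a$.

Each step of the first kind at most halves the density, and the density never exceeds one. So the second case occurs only $O(n\Lambda^{5/6-0.9})=o(n)$ times. More than $n\Lambda^{-1/2}$ reserves fail with probability at most $2^n\exp(-n\Lambda^{0.45}/C)$. ∎

### C. Definition and analysis of the algorithm

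Start from $x^\circ$ and process the blocks in order. Let $m_a$ be the shift that $a$ receives from ties owned by earlier blocks. For $\alpha_a=1$, this means all blocks.

1. Each active member of the current block cancels $m_a$ up to $1/2$, using Lemma 8(b). Its remaining distance $y_a$ from the target $\ell_a$ lies in $[-5,5]$. Exceptional advertisers, and those failing Lemma 8, use an independent uniform value of $y_a$ instead.
2. The block chooses its sets $x_a$ and its reserve moves so as to satisfy as many members as possible, in the sense of Lemma 9.
3. After the last block, every other non-sink drops its moves and repairs its load. If $0<\alpha_a<1$, it comes within $1/c$ of $\ell_a$ as cheaply as possible, using Lemma 8(a). If $\alpha_a=0$ and its load is below $\ell_a$, or $\alpha_a=1$ and its load is above $\ell_a$, it crosses $\ell_a$ using Lemma 8(b).
4. Cancel all moves of advertisers that are exceptional, fail Lemma 8, or share a marked keyword with a bad sink.

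For acyclic $\varphi$ there are no ties inside a block. Step 2 then splits into individual problems, and the algorithm has bounded radius.

Condition on everything except the $U_a$ and the substitute values of step 1, and use Lemma 4. Given the earlier blocks, the $y_a$ of the current block are independent with bounded densities, because $\ell_a$ contains the fresh term $U_a\Delta_a/c$. By Lemma 9, whp all but $o(n)$ active advertisers are satisfied.

We claim that whp
$$\sum_a|m_a|=o(n\Lambda).\tag{5}$$
Fix $x\in\prod_a\mathcal X_a$. Once the satisfied set and the reserve moves of a block are specified, $x$ confines each satisfied $y_a$ to an interval of length $4/c$. There are only $c^{o(n)}$ specifications. Hence the algorithm succeeds and selects $x$ with probability at most $c^{o(n)}/\prod_a|\mathcal X_a|$.

By (4) and Markov's inequality, it is overwhelming that the proportion of $x$ with $\sum_a|m_a|>\varepsilon'n\Lambda$ is at most $c^{-\varepsilon'^2n/C}$. This holds for each fixed $\varepsilon'>0$, which proves (5).

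It remains to add up the terms of (1).

- The ties used cost at most $(1+\varepsilon)(J(\varphi)+\varepsilon+o(1))nu$.
- The reserves cost $O(n\Lambda^{1.9}/c)$. By (5), the uses of Lemma 8(b) cost $o(nu)$.
- Lemma 8(a) is used by $o(n)$ core advertisers, at cost $O(u)$ each. It is also used by at most $(\nu_\eta+o(1))n$ advertisers outside the core, for which $H=1$ suffices. The total is $O(\varepsilon nu)$, with a constant independent of $\eta$ and $M$.
- Good sinks stay below their budgets. They, and the non-sinks with $\alpha_a\in\{0,1\}$, end on the side of the target where the penalty has slope at most $1/c$. Their penalties total $O(n\Lambda/c)$.
- Step 4 and the bad sinks concern $O(n/c)$ advertisers, with total penalty $O(n\Lambda/c)$.
- The other penalties, the cost of $x^\circ$, and the change from $\alpha$ to $\alpha^\circ$ contribute $O(n\Lambda/c)$.

Since $\mathcal D(\alpha^\circ)\le E_{\rm LP}$, this proves the upper bounds in Theorem 1.

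We also record that whp
$$0\le E_{\rm LP}-\mathcal D(\alpha^\circ)=O(n\Lambda/c)=o(nu).\tag{6}$$
To see this, use no ties and apply steps 3 and 4 to $x^\circ$. In place of the integral repair, take the moves of Lemma 8(a) for $y=\pm\Lambda$ fractionally, with a coefficient $O(1/\Lambda)$ that reaches $\ell_a$ exactly.

## IV. Lower bounds on the energy

### A. The optimum

Condition on the bids, coarse budgets and labels, within the whp events above. Only the $U_a$ remain random. Let $X$ be any assignment that depends measurably on them.

By (6), it suffices to bound the mean of $E(X)-\mathcal D(\alpha^\circ)$ from below. We may assume that this mean is $O(nu)$.

By (1) and Lemma 5(b,c), the ties used by $X$ have total cost at most $E(X)-\mathcal D(\alpha^\circ)+o(nu)$. All options used by $X$ have total mean cost $O(nu)$.

We shall use the following elementary bound. Among items of costs $r_i$, the number of subsets of total cost at most $y$ is at most
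$$\exp\Big(y/\tau+\sum_i\log(1+e^{-r_i/\tau})\Big)\qquad\text{for every }\tau>0.\tag{7}$$

Let $\xi_e$ indicate that $X$ uses the tie $e$. For a core advertiser $v$ with $d$ ties, let $\xi_v\in\{0,1\}^d$ collect these indicators, and let $z_v$ be the vector of their shifts at $v$. A *slab* is a set of the form
$$\{x\in\{0,1\}^d:|z_v\cdot x-y|\le\Lambda^4/c\}.$$

Let $\omega\le\Lambda$ tend to infinity slowly. By Markov's inequality, for all but $o(n)$ core advertisers on average, the penalty and the cost of the used options involving them are at most $\omega u$. In that case both the distance of the load from $B_v$ and the total shift from null options are $O(\Lambda^3/c)$.

Apply (7) with $\tau=\omega^2\Lambda/c$, together with Lemma 5(b). All but $o(n)$ core advertisers have only $c^{o(1)}$ sets of stray options of cost at most $\omega u$.

We obtain a set $V$ of non-exceptional advertisers, missing only $o(n)$ of the core. Each $v\in V$ has a set $\Gamma_v=\Gamma_v(U_v)$, which is a union of $c^{o(1)}$ slabs centred at fixed translates of $B_v$. These sets satisfy
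$$\mathbb P(x\in\Gamma_v)\le c^{-1+o(1)}\ \text{ for each fixed }x,\qquad\sum_{v\in V}\mathbb P(\xi_v\notin\Gamma_v)=o(n).\tag{8}$$

Discretize $U_v$ into $c$ equal cells, so that it has entropy $\Lambda-O(1)$. When $\xi_v\in\Gamma_v$, the vector $\xi_v$ leaves only $c^{o(1)}$ possible cells. Since the $U_v$ are independent, every $A\subset V$ satisfies
$$\sum_{e\text{ meeting }A}H(\xi_e)\ge|A|\Lambda-o(n\Lambda).\tag{9}$$

Let $g\ge0$ be a step function vanishing outside $[\eta,1-\eta]$. Put $\tau_a=6\Lambda g(\alpha_a)/(\pi^2c)$ on $V$, and $\tau_a=0$ elsewhere. For a tie $e=aa'$ put $\tau_e=\tau_a\vee\tau_{a'}$. The Gibbs variational inequality gives
$$r_e\,\mathbb E\xi_e\ge\tau_eH(\xi_e)-\tau_e\log(1+e^{-r_e/\tau_e}).$$

Sum this over $e$. For the first term, apply (9) to the level sets of $\tau_a$. For the second, use Lemma 5(a) and $\int_0^\infty\log(1+e^{-y})\,dy=\pi^2/12$. The mean cost of the used ties is at least
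$$nu\Big[2\int g\,d\nu-\frac12\iint_{(0,1]^2}K(\alpha,\alpha')\,\big(g(\alpha)\vee g(\alpha')\big)^2\,d\nu\,d\nu-o(1)\Big].$$

Without the error term, the bracket equals $\inf_\varphi\int(2g-g^2D_\varphi)\,d\nu$. This integral is concave in $g$. It is affine and continuous in $\varphi$, which ranges over a weak-$*$ compact convex set. By the minimax theorem, the supremum over $g$ equals
$$\inf_\varphi\int_{[\eta,1-\eta]}d\nu/D_\varphi\ \ge\ J_{\rm opt}-\nu_\eta/D_0 .$$
Letting $\eta\to0$ completes the proof of Theorem 1(1).

### B. Two lemmas for local algorithms

The first lemma says that local messages of small entropy arrive almost independently. It is a non-invariant form of the sphere–vertex inequality of [10], and the proof reveals seeds one at a time as in [11].

**Lemma 10.** Let the vertices of a finite simple graph carry independent variables $U_i$ and finite-valued functions $Y_v$ of them. Suppose that, for each $i$, the edges meeting $\{v:Y_v\text{ depends on }U_i\}$ form a forest. Let $I_v$ be the relative entropy of the law of $(U_v,(Y_w)_{w\sim v})$ with respect to the product of its marginals. Then
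$$\sum_vI_v\le\sum_vH(Y_v).$$

*Proof.* Put $f_i(w)=I(Y_w;U_i\mid U_1,\dots,U_{i-1})$, so that $H(Y_w)=\sum_if_i(w)$. By the chain rule and independence,
$$H\big((Y_w)_{w\sim v}\mid U_v\big)\ge\sum_{i\ne v}\max_{w\sim v}f_i(w).$$
Root each tree of the $i$-th forest, at $i$ if it contains $i$. We have
$$I_v=\sum_{w\sim v}H(Y_w)-H\big((Y_w)_{w\sim v}\mid U_v\big).$$
For each $i$, the maximum above cancels the term of the parent of $v$. Hence $I_v\le\sum_i\sum_{w\text{ child of }v}f_i(w)$. Summing over $v$ proves the lemma, since each $w$ has at most one parent in each forest. ∎

**Lemma 11.** For each core advertiser with $d\le\Lambda^{1.2}$ ties, let a family of at most $\exp(\Lambda^{1.3})$ functions $W:\{0,1\}^d\to[0,\infty)$ be determined by the costs of these ties. It is overwhelming that all but $o(n)$ core advertisers have $d\le\Lambda^{1.2}$ and satisfy, for every $W$ in the family and every slab $\Sigma$,
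$$W(\Sigma)\le c^{o(1)}\big(\max W+W_{\rm tot}/c\big).$$
Here $W(\Sigma)=\sum_{x\in\Sigma}W(x)$ and $W_{\rm tot}=\sum_xW(x)$.

*Proof.* Given the costs, the shifts at $v$ are independent with densities at most $C\Lambda$. Indeed, another bidder's score has density at most $\Lambda$ above $1/\Lambda$. Also, each cost has intensity at least $c/C$, because of the partners with multiplier $1$.

Every slab lies in one of $O(cd)$ fixed slabs of double width. Fix one of these, fix $W$, and let $j=\lceil\Lambda^{2/3}\rceil$.

Any $j$ linearly independent $0/1$ vectors have a $j\times j$ minor of modulus at least one. So they all lie in the slab with probability at most $\lambda^j$, where $\lambda=C\Lambda^5/c$. Give each $j$-tuple the product of its weights. The linearly independent $j$-tuples in the slab then have mean total weight at most $(\lambda W_{\rm tot})^j$.

A subspace of dimension $i$ contains at most $2^i$ points of the cube. So if $W(\Sigma)\ge2^{j+1}\max W$, this total weight is at least $(W(\Sigma)/2)^j$. By Markov's inequality,
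$$\mathbb P\Big(W(\Sigma)>\max\big(2^{j+1}\max W,\ 2e^j\lambda W_{\rm tot}\big)\Big)\le e^{-j^2}.$$
This survives the union bound over slabs and functions. Including the Poisson tail for $d$, each advertiser fails with probability at most $1/c$.

Each tie concerns only two advertisers. By Finner's generalized Hölder inequality [16], all members of a set $A$ therefore fail with probability at most $c^{-|A|/2}$. Take a union bound over sets of size $n/\sqrt\Lambda$. ∎

### C. Every local algorithm defines an order

Now let $X$ have radius $R=o(\log n)$ in the budgets. Keep the conditioning of Section IV.A.

Remove from $V$ the advertisers that fail Lemma 11, for the family specified below. Also remove those whose ball of radius $2R+6$ contains a cycle or more than $\sqrt n$ nodes. Whp this removes $o(n)$ advertisers.

Fix $\varepsilon>0$ and a large integer $m$, and put $\zeta=\varepsilon^2/m$.

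**Freezing.** Reveal $U_1,U_2,\dots$ in turn. Call $v\in V$ *frozen at time $i$* if the realized value of $\xi_v$ has conditional probability at least $c^{-\zeta}$ given $U_1,\dots,U_i$. This property depends only on the variables within distance $R+1$ of $v$.

We choose deterministic times $0=i_0\le i_1\le\cdots$. Let $Z_j$ be the set of advertisers frozen at one or more of the times $i_0,\dots,i_j$. Take $i_{j+1}$ to be the first time after $i_j$ for which $\mathbb E|Z_{j+1}\setminus Z_j|\ge n/m$, or $n$ if there is none. Then $Z_{m+1}=V$.

Revealing one variable affects at most $\sqrt n$ members of $V$. So each block $Z_{j+1}\setminus Z_j$ has mean size at most $n/m+\sqrt n$. By Chebyshev's inequality, whp all blocks have size at most $2n/m$. By (8), $\mathbb E|Z_0|=o(n)$.

Order the advertisers by blocks, with those outside $V$ last. Charge each $v\in V\setminus Z_0$ the full cost of its used ties to later advertisers, and half the cost of its used ties inside its block. The charges add up to at most the total cost of the used ties.

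Call $v$ *cheap* if its pattern of use on these two kinds of ties is among the $\lfloor c^{1-\varepsilon}\rfloor$ patterns of smallest charge.

**Few advertisers are cheap.** Fix $j$ and condition on $U_1,\dots,U_{i_j}$. Define the message
$$Y_w=\begin{cases}\xi_w&\text{if }w\in Z_j,\\ \text{“next”}&\text{if }w\in Z_{j+1}\setminus Z_j,\\ \text{“later”}&\text{otherwise.}\end{cases}$$
Each message takes at most $(m+1)c^\zeta+2$ values. Lemma 10 applies to the graph of ties meeting $V$, and gives
$$\sum_{v\in V}I_v\le(\zeta+o(1))\,n\Lambda.\tag{10}$$

The messages of the neighbours of $v$ give each of its ties a state in $\{0,1,\text{next},\text{later}\}$. For a vector $\sigma$ of states, define $\mathcal C(\sigma)\subset\{0,1\}^d$ as follows. Its members agree with $\sigma$ on the coordinates in state $0$ or $1$. On the other coordinates, they are among the $\lfloor c^{1-\varepsilon}\rfloor$ patterns of smallest charge. A cheap member of the next block has $\xi_v\in\mathcal C(\sigma)$.

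Let $Q$ be the product of the marginal laws of the states, with each marginal probability rounded up to a multiple of $1/d$. Its total mass is at most $e^4$. Put
$$W(x)=Q\{\sigma:x\in\mathcal C(\sigma)\},\qquad\text{so that }W_{\rm tot}\le e^4c^{1-\varepsilon}.$$
Call $x$ *heavy* if $W(x)>c^{-\varepsilon/2}$, and *light* otherwise. There are at most $e^4c^{1-\varepsilon/2}$ heavy vectors.

There are at most $(d+1)^{4d}$ possible $Q$. We can therefore take the family in Lemma 11 to consist of the functions $W\mathbf 1_{\rm light}$ and $\mathbf 1_{\rm heavy}$ for all of them. For every value of $U_v$, the lemma gives
$$W(\Gamma_v\cap\text{light})\le c^{-\varepsilon/2+o(1)},\qquad|\Gamma_v\cap\text{heavy}|\le c^{o(1)}.\tag{11}$$

Suppose that $v$ is a cheap member of the next block and that $\xi_v\in\Gamma_v$. There are three cases.

1. *$\xi_v$ is light.* Then $\mathcal C(\sigma)\cap\Gamma_v$ contains a light vector. By (11), this event has probability at most $c^{-\varepsilon/3}$ when $U_v$ and the incoming messages are independent. By data processing, its true probability is at most $3(I_v+\log2)/(\varepsilon\Lambda)$.
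2. *$\xi_v$ is heavy and $U_v$ has been revealed.* Then $\xi_v$ lies in a known set of size $c^{o(1)}$. Since $v\notin Z_j$, its value has conditional probability below $c^{-\zeta}$. This case has probability at most $c^{-\zeta+o(1)}$.
3. *$\xi_v$ is heavy and $U_v$ has not been revealed.* By (8), $\Gamma_v$ contains a heavy vector with probability at most $c^{-\varepsilon/2+o(1)}$.

Sum over $v$ and $j$, using (8) and (10). The mean number of cheap advertisers is $O(m\zeta n/\varepsilon)+o(n)=O(\varepsilon n)$.

**The other advertisers pay the acyclic price.** For $v\in V\setminus Z_0$, put
$$D_v=\frac1n\sum_{w\text{ later}}K(\alpha_v,\alpha_w)+\frac2n\sum_{w\text{ in the same block}}K(\alpha_v,\alpha_w).$$
If $v$ is not cheap, at least $c^{1-\varepsilon}$ patterns have charge no larger than its own. Apply (7) and Lemma 5(a), which holds for all sets and hence for our random blocks. For all but $o(n)$ such $v$, the charge is at least
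$$\tau(1-\varepsilon)\Lambda-\frac{\pi^2}{12}cD_v\tau^2-o(u).$$
Since $D_v$ stays in a compact interval of positive numbers, we may optimize over $\tau$ using a fine finite grid of multiples of $\Lambda/c$. The charge is thus at least $((1-\varepsilon)^2-o(1))\,u/D_v$.

The same-block term in $D_v$ is $O(1/(\eta m))$. The law $\nu$ has no atoms in $(0,1)$. So by Lemma 3 we can partition $[\eta,1-\eta]$ into sets whose $\nu$-distributions are within $o(1)$ of those of the multipliers in the blocks. Order these sets like the blocks, order each one internally in any way, and put the rest of $(0,1)$ last. This defines an acyclic orientation.

Since $K$ is uniformly continuous on $[\eta,1]\times(0,1]$, the mean total charge is at least
$$nu\,\big[J_{\rm loc}-\nu_\eta/D_0-O(\varepsilon)-O(1/(\eta m))-o(1)\big].$$
Letting $m\to\infty$ and then $\varepsilon,\eta\to0$ proves Theorem 1(2). ∎

## V. Phase diagram of the problem

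### A. When the two constants agree

The acyclic orientation in which larger multipliers come first has degree $D=2\kappa\Theta$. Suppose that $\Theta$ is nonincreasing, and put $g=1/D$. This orientation gives every pair to the member with the larger $g$. So every $\varphi$ satisfies
$$J(\varphi)\ge\int(2g-g^2D_\varphi)\,d\nu\ge\int(2g-g^2D)\,d\nu=\int d\nu/D,$$
and $J_{\rm loc}=J_{\rm opt}$.

Conversely, suppose that acyclic orientations $\varphi_j$ have $J(\varphi_j)\to J_{\rm opt}$. Parametrize each order by the $\nu$-mass $t$ that precedes a point. Let $\Pi$ be a weak limit of the joint distributions of $(\alpha,t)$. Its marginals are $\nu|_{(0,1)}$ and Lebesgue measure.

The degrees converge, locally uniformly on $\alpha>0$, to
$$D(\alpha,t)=sK(\alpha,1)+\int_{t'>t}K(\alpha,\alpha')\,d\Pi(\alpha',t').$$
This function is locally Lipschitz in $\alpha$, uniformly in $t$. It is $C^1$ in $\alpha$ because $\nu$ has no atoms in $(0,1)$. It decreases in $t$ at rate at least $k_0=2\kappa e^{-\kappa}$.

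For points of the support of $\Pi$ with $\alpha,\alpha'>0$, we claim that
$$t<t'\ \Longrightarrow\ D(\alpha,t)\le D(\alpha',t').\tag{12}$$
Otherwise, transfer to the later point a small fixed share of the pairs between neighbourhoods of the two points. This lowers $J(\varphi_j)$ by a fixed amount for all large $j$, which is impossible.

By (12), $k_0(t'-t)\le D(\alpha',t)-D(\alpha,t)$. The support is therefore the graph of a locally Lipschitz function $t(\alpha)$ on $(0,1)$.

Suppose that $t(\alpha)$ has a local extremum $t_0$ at an interior point $\alpha_0$. By (12), the function $D(\cdot,t_0)$ has a local extremum at $\alpha_0$ too, and nearby
$$k_0|t(\alpha)-t_0|\le|D(\alpha,t_0)-D(\alpha_0,t_0)|=o(|\alpha-\alpha_0|).$$
This is impossible, because $t$ is uniformly distributed and $\nu$ has a positive density. Hence $t(\alpha)$ is monotone.

If it were increasing, then $D(\alpha,t(\alpha))\ge k_0\int_{(\alpha,1)}d\nu(\alpha')/\alpha'$ would diverge as $\alpha\to0$, contradicting (12). So it is decreasing, and (12) says that $\Theta$ is nonincreasing. This proves Theorem 2(1).

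### B. The hard phase

We show that $\Theta'(1^-)>0$ in the stated cases. Since $F$ is increasing, $\bar F\le\hat b$. Also $\nu'(1^-)=2\rho(b_+)(1-b_+)$. Differentiating $\Theta$ gives
$$\Theta'(1^-)\ge s\big(1-\bar F(1)\big)+2\bar F(1)\rho(b_+)(1-b_+)-\int_0^{b_+}b\,d\mu.\tag{13}$$
By Lemma 1 and $\max\Psi\ge\Psi(1)$,
$$\mathbb E\min(b,b_+)\le q(\kappa).\tag{14}$$

As $\bar b\to1$, (14) gives $\limsup b_+\le q<1$. Then $s\to1$, the integral in (13) vanishes, and $1-\bar F(1)\ge1-b_+$ stays bounded below. So (13) is positive.

Now let $\kappa\ge3$ and $\bar b\ge1/2$. The function $q(\kappa)=2\int_0^1we^{-\kappa(1-w)}dw$ is decreasing, so $q\le q(3)<0.456<\bar b$. The density $\rho$ is nondecreasing. Hence (14) gives $b_+-b_+^2/2<0.456$, and so $b_+<0.71$. Moreover $s\ge\rho(b_+)(1-b_+)$. The right side of (13) is therefore at least
$$\rho(b_+)\big(1-b_+-b_+^2/2\big)>0 .$$
Together with Theorem 1, this proves Theorem 2(2).

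### C. The two easy phases

In each phase we reduce the instance, locally and without changing the optimum, to components that are almost surely finite in the limiting Galton–Watson tree. Solving all components below a large fixed size exactly then has bounded radius and loses at most $\varepsilon n$.

*Small budgets.* Delete every advertiser whose budget can be saturated by keywords on which it alone bids. Such an advertiser needs no shared keyword. The number of these private keywords is Poisson with mean $ce^{-\kappa}$, and two of them have total bid above $B_a^{\min}$.

As $\bar b\to0$, an advertiser on a given path thus survives with probability at most
$$(1+ce^{-\kappa})\exp(-ce^{-\kappa})+o_{\bar b\to0}(1),$$
independently along the path. For large $c$ and small $\bar b$ this is less than $1/(c\kappa)$. The expected number of surviving paths from the root then decays exponentially with their length.

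*Large budgets.* If $a$ does not hold keyword $k$, giving it $k$ lowers its energy by at least $w_{ka}-(1-b_a)\Delta_a$. Suppose this quantity, for the highest bidder, exceeds every other bid on $k$. Then every optimum gives $k$ to that bidder. Fix all such keywords, and all keywords with a single bidder.

As $\bar b\to1$, a keyword on a given path remains undecided with probability $\epsilon(\bar b)\to0$. These events are independent for every third keyword of the path. The expected number of paths from the root through $3j$ undecided keywords is thus at most $C(c\kappa)^{3j}\epsilon(\bar b)^j$. This decays exponentially when $\bar b$ is close to $1$, which proves Theorem 2(3). ∎

## VI. Conclusions and perspectives

For fixed $\kappa$ and large $c$, the ensemble of [1] is easy for local algorithms at very small budgets, hard at some intermediate budgets, and easy again at very large budgets. In the hard phase, the output of any algorithm of radius $o(\log n)$ differs from every optimal assignment on $\Omega(n)$ keywords in expectation, since one keyword changes the energy by at most one. The loss per advertiser is only $(J_{\rm loc}-J_{\rm opt}+o(1))u$, out of a revenue of order $c$. Near-optimal numerical performance is thus compatible with a strict gap.

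The results are asymptotic in $c$ and do not cover the value $c=10$ simulated in [1]. They do not locate the transitions at finite $c$ or identify the pattern of replica symmetry breaking. They also do not restrict message passing run for order $\log n$ iterations or more. The main remaining question is whether any polynomial-time algorithm can beat $J_{\rm loc}$ where $J_{\rm loc}>J_{\rm opt}$.
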